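\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{\textbf{On Policy Evaluation With Persistent Aggregate Instruments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how persistent an aggregate instrument can be before a panel can no longer separate it from an unobserved aggregate confounder. We work in the finite population model of \citet{ak} and remove its restrictions on serial correlation. The optimal error is determined by an effective number of periods, computed from the spectrum of the instrument. The boundary is a unit root. For a random walk the minimax error has order $1/\log T$, and we find its exact constant. At higher orders of integration no estimator is uniformly consistent, even with partly randomized exposures and arbitrarily many units. A closed-form estimator attains the optimal rate without a time-series model. We also construct confidence sets of optimal order, and show that without confounding the critical order of integration rises from $1$ to $3/2$.
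\end{abstract}

\section{Introduction}

Many aggregate series that serve as instruments move slowly. Commodity prices, harvests and military budgets have all been interacted with local exposures to estimate causal effects \citep{dv,nq,ns}. Two slow series can be strongly correlated by accident \citep{gn}, and \citet{cb} show that the interaction does not generally protect panel estimates against such accidents.

\citet{ak}, henceforth AK, suggest that the cross-section offers a different protection. Some combination of units may respond to the instrument and to almost nothing else, and the data may reveal it. AK turn this idea into an estimator that is consistent under aggregate confounding. Their theory requires weak dependence and explicitly excludes random walks. Is this a limit of their analysis, or of the idea? We answer the question for every covariance structure of the instrument.

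In their model, we observe an outcome $Y_{it}$ and a treatment $W_{it}$ for $n$ units and $T$ periods, with exposures $D_i$ and an instrument $Z_t$:
\begin{equation}\label{eq:raw}
Y_{it}=\alpha^{(y)}_{it}+\tau W_{it}+\theta_i^{(y)}H_t,\qquad
W_{it}=\alpha^{(w)}_{it}+(\eta_0+\eta D_i)Z_t+\theta^{(w)}_iH_t .
\end{equation}
Only $Z_t$ and the unobserved confounder $H_t$ are random. The baseline outcomes $\alpha_{it}$ are arbitrary apart from a bound on their size. The identifying assumption is that some unknown unit weights preserve the exposure while nearly removing the baseline outcomes and the confounder.

Our first result gives the optimal rate of estimation. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the eigenvalues of the covariance matrix of the demeaned instrument, scaled to sum to one. When the cross-section is large, the minimax error has order $1/\sum_k\sigma_k$. For white noise this is $T^{-1/2}$. For a random walk $\sigma_k\asymp1/k$, so consistent estimation is possible, but only because the harmonic series diverges. At any higher order of integration it is impossible. One estimator attains the optimal rate in all cases where consistency is possible, without knowing the persistence of either aggregate variable.

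Our second result gives the constant. For a random walk, the minimax error is asymptotic to
\begin{equation}\label{eq:rw}
\frac{\pi}{2\sqrt6}\cdot\frac{\bar\rho}{\sqrt{1-\bar\rho^2}}\cdot\frac{bM}{\log T}.
\end{equation}
Here $\bar\rho$ bounds the correlation between the innovations of $Z_t$ and $H_t$, $M$ bounds the standard deviation of the baseline outcomes, and $b$ bounds the distance between the balancing weights and the exposures. The estimator that attains \eqref{eq:rw} uses none of these three numbers. The formula is unchanged if a fixed share of the variation in $D_i$ is randomly assigned. Without confounding, in contrast, a random walk allows an error of order $T^{-1/2}$, up to a logarithm.

Our analysis is related to work on synthetic control and factor methods under confounding \citep{iv,gv,gx}, and to the study of weak factors in \citet{zhu} and \citet{awz}. These papers rely on a factor structure or an approximation to one. We impose none on the baseline outcomes, and we ask how the attainable error depends on the dynamics of the instrument. To our knowledge, the constant is new even for white noise. Our estimator shrinks the leading directions of the controls, a device familiar from spectral deconfounding \citep{cbm}.

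The sum of square roots of eigenvalues has two close precedents. \citet{bhm} minimize the worst-case approximate variance of recentered IV estimators under Schatten norm bounds on the errors, and a trace bound leads to this sum; see also \citet{bh}. There the shocks are valid and have a known distribution. We allow confounded shocks and optimize over all estimators, and we borrow their partial whitening in Section \ref{sec:clean}. In probability, \citet{st}, building on \citet{lb}, shows that this sum must be finite for the paths of a Gaussian process to lie in a reproducing kernel Hilbert space with a bounded kernel. He observes that Brownian motion narrowly fails the condition. The same geometry underlies our boundary, with the cross-section supplying the kernel.

Section \ref{sec:ex} introduces the estimator through an example. Section \ref{sec:theory} states the main results, Section \ref{sec:ext} gives two extensions, and Section \ref{sec:concl} concludes.

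We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$ for the operator, Hilbert--Schmidt and nuclear norms. For positive definite $G$ we put $\|x\|_G:=(x^\top G^{-1}x)^{1/2}$. We write $a\lesssim b$ if $a/b$ is eventually bounded, and $a\asymp b$ if also $b\lesssim a$. The symbols $O_p$ and $o_p$ are uniform over the class of models under discussion.

\section{Illustrative Example}\label{sec:ex}

\subsection{Existing Estimators}

Let $Z_t$ be a Gaussian random walk, scaled so that its expected sample variance is one. Let $D_i$ and $\xi_i$ be orthogonal across units, with mean zero and variance one. For a fixed sequence $a_t$, suppose
\[
W_{it}=D_iZ_t,\qquad Y_{it}=\tau W_{it}+(D_i+\xi_i)a_t .
\]
There is no confounder, and the weights $D_i-\xi_i$ remove $a_t$ exactly.

The error of two-stage least squares (TSLS) is the slope in a regression of $a_t$ on $Z_t$. For $a_t=\max\{t/T-1/3,0\}$ it has a nondegenerate limit, by Donsker's theorem. The AK estimator learns its weights on the first third of the sample, where there is nothing to balance. It selects the TSLS weights and is also inconsistent.\footnote{To make AK's scaling factors positive, add to both equations a fixed component whose loadings are orthogonal to $D_i$ and $\xi_i$. The selected weights are still those of TSLS.} Differencing repairs this instance but fails on others: for $a_t=(-1)^t$, the error of TSLS in differences converges to $\mathcal N(0,2/3)$.

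\subsection{New Estimator}

In the example, $a_t$ is visible in contrasts between units with the same exposure. Such contrasts do not respond to the instrument, so they can serve as controls over the whole sample.

Remove unit and period means from the outcome and the treatment and divide by $\sqrt{nT}$. This gives $T\times n$ matrices $Y$ and $W$. Let $z$ be the demeaned instrument divided by $\sqrt T$, and let $D$ be the demeaned exposure, scaled so that $\|D\|=1$. Put
\[
y:=YD,\qquad w:=WD,\qquad Q:=I-DD^\top .
\]
The series $y$ and $w$ are the aggregates used by TSLS, and the columns of $YQ$ and $WQ$ are the controls. Our estimator is
\begin{equation}\label{eq:est}
\hat\tau_1:=\frac{z^\top G_1^{-1}y}{z^\top G_1^{-1}w},\qquad G_1:=YQY^\top+WQW^\top+\epsilon^2I .
\end{equation}
Equivalently, we run a ridge regression of $z$ on the controls and use the residual as the instrument. The penalty $\epsilon^2$ is the imbalance allowed in Assumption \ref{as:res} below. Its default value is $\log n/n$.

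\subsection{Discussion}

\subsubsection{Intuition}

Group the frequencies of a random walk into octaves $[j,2j)$. An octave has $j$ coordinates, each with variance of order $j^{-2}$. Suppose the controls spread a total variance $v$ evenly over this octave. The octave then contributes about $j\cdot j^{-2}/(v/j)=1/v$ to $\|z\|^2_{G_1}$, whatever $j$ is.

A regression in levels relies on the lowest octaves and a regression in differences on the highest, so the baseline outcomes can obscure either one. But their variance is bounded and must be shared among about $\log T$ octaves. The contributions therefore sum to at least a multiple of $\log^2T$. The error of \eqref{eq:est} is at most of order $1/\|z\|_{G_1}$, which gives $1/\log T$. The worst case is an even division among octaves, that is, baseline outcomes with a $1/f$ spectrum.

\subsubsection{Limitations}

We study the setting of spurious regression, in which the baseline outcomes can vary as much as the instrument-driven part of the treatment. Faster rates are possible if they are known to be negligible, as under cointegration, or to be as smooth as the instrument. We also keep AK's linear static model, with a constant effect and one confounder. Finally, our results are asymptotic. With a logarithmic rate, \eqref{eq:rw} may be a rough guide in short panels.

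\section{Theoretical Analysis}\label{sec:theory}

We now state three theorems, on the optimal rate, its constant, and inference. The proofs are in Appendix \ref{ap}.

\subsection{Causal Model}

We transform the unobserved terms of \eqref{eq:raw} in the same way as the data. The baseline outcomes become matrices $A_y,A_w$, and the confounder becomes $h$. Its loadings, demeaned and divided by $\sqrt n$, become $\theta_y,\theta_w$. All time series and cross-sections below have mean zero, and their norms are standard deviations. Fix $b,M>0$, $\bar\rho\in(0,1)$ and $C\ge3$.

\begin{assumption}\label{as:out}\textsc{(Outcomes)}\\
The data satisfy
\[
Y=\tau W+A_y+h\theta_y^\top,\qquad W=\eta zD^\top+A_w+h\theta_w^\top,
\]
where $\tau,\eta,D,A_y,A_w,\theta_y,\theta_w$ are nonrandom. Moreover $\|A_y\|_{HS}\le M$, and $|\tau|$, $\|A_w\|_{HS}$, $\|\theta_y\|$ and $\|\theta_w\|$ are at most $C$.
\end{assumption}

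\begin{assumption}\label{as:shock}\textsc{(Aggregate shocks)}\\
For some $|\rho|\le\bar\rho$ and $T\times T$ matrices with $\|\Lambda\|_{HS}=1$ and $\|\Lambda_h\|_{HS}\le1$,
\[
z=\Lambda\nu_z,\qquad h=\Lambda_h\bigl(\rho\nu_z+\sqrt{1-\rho^2}\,\nu_h\bigr).
\]
The $2T$ coordinates of $(\nu_z,\nu_h)$ are independent, with mean zero, variance one and fourth moments at most $C$.
\end{assumption}

The norm conditions only choose units for the aggregate variables. AK further require that the entries of both matrices decay quadratically away from the diagonal, and that the shocks be sub-Gaussian. We drop both requirements.

\begin{assumption}\label{as:res}\textsc{(Relevance and balance)}\\
We have $|\eta|\ge1$, and there is a nonrandom $\omega$ such that
\[
\omega^\top D=1,\qquad\|\omega-D\|\le b,\qquad\|A_l\omega\|^2+(\theta_l^\top\omega)^2\le\epsilon^2\quad\text{for }l\in\{y,w\}.
\]
\end{assumption}

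This is the full-sample version of AK's residual variation condition (their Assumption 3.4), in which $\epsilon^2$ has order $\log n/n$. We let $n,T\to\infty$ at any relative rate and allow any $\epsilon\to0$ with $n\epsilon^2\to\infty$.

For given $\Lambda$ and $D$, let $\mathcal P$ be the class of models satisfying the three assumptions. For fixed $\alpha\in(0,1/2)$, the \emph{minimax error} is
\[
R_\alpha:=\inf\Bigl\{r:\ \sup_{\mathcal P}\PP(|\hat\tau-\tau|>r)\le\alpha\ \text{ for some estimator }\hat\tau\Bigr\}.
\]
The estimators in this definition may use $\Lambda$, $\epsilon$ and all the constants.

\subsection{Persistence}

Let $\Sigma:=\Lambda\Lambda^\top$. On demeaned series it has eigenvalues $\sigma_1^2\ge\dots\ge\sigma_{T-1}^2$, which sum to one, and orthonormal eigenvectors $\phi_k$. We define the \emph{effective number of periods} by
\begin{equation}\label{eq:te}
T_e(\lambda):=\min\Bigl\{\sum_k\frac{\sigma_k^2}{g_k+\lambda}:\ g_k\ge0,\ \sum_kg_k\le1\Bigr\},\qquad T_e:=T_e(\epsilon^2).
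\end{equation}
The number $g_k$ is the variance that the baseline outcomes place on the direction $\phi_k$. By the Cauchy--Schwarz inequality, $T_e(0)=(\sum_k\sigma_k)^2$.

For white noise $T_e(0)=T-1$. For a random walk,
\begin{equation}\label{eq:sv}
\sigma_k=\sqrt{\frac{6}{T^2-1}}\cdot\frac1{2\sin(k\pi/2T)} .
\end{equation}
This gives $T_e(0)\approx12$ at $T=39$, the length of the panel in AK's application, and $T_e(0)\approx36$ at $T=1000$.

We say that the instrument has \emph{order} $d\ge0$ if $\sigma_k\asymp\sigma_1k^{-d}$ uniformly in $k<T$. This is a spectral version of integration of order $d$. An example is $\Sigma\propto(\Delta^\top\Delta)^{-d}$ on demeaned series, where $\Delta$ takes first differences. It is white noise for $d=0$ and a random walk for $d=1$.

\subsection{Statistical Properties}

\begin{theorem}\label{th:rate}\textsc{(Optimal rate)}\\
For every sequence of matrices $\Lambda$,
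\[
R_\alpha\asymp T_e^{-1/2}.
\]
If $T_e\to\infty$, then $\hat\tau_1-\tau=O_p(T_e^{-1/2})$ over $\mathcal P$. In particular, a uniformly consistent estimator exists if and only if $T_e\to\infty$.
\end{theorem}

The proof gives the stronger bound $\hat\tau_1-\tau=O_p(1/\|z\|_{G_1})$. The statistic $\|z\|_{G_1}$ is observable, so researchers can check whether their panel is more favorable than the worst case.

The impossibility part does not depend on a weak confounder. When $T_e$ is bounded, our least favorable models have $\|\theta_y\|$ bounded away from zero. They also admit bounded weights that isolate the confounder exactly, which is what AK's sufficient heterogeneity condition asks of $\theta_y$.

To attain the best constant, we recompute the controls from first-step residuals. For $\delta\in(0,1]$, define
\begin{equation}\label{eq:G}
G(\tau_0,\delta):=(Y-\tau_0W)Q(Y-\tau_0W)^\top+\delta\,(WQW^\top+\Sigma)+\frac{\epsilon^2}{\delta}I .
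\end{equation}
Let $\hat\tau_2$ be the estimator \eqref{eq:est} with $G(\hat\tau_1,\delta)$ in place of $G_1$.

\begin{theorem}\label{th:const}\textsc{(Exact constant)}\\
Suppose that $T_e\to\infty$ and $T_e(L\epsilon^2)/T_e\to1$ for every fixed $L>0$. Then
\[
R_\alpha=(1+o(1))\,r^\star,\qquad r^\star:=\frac{\bar\rho}{2\sqrt{1-\bar\rho^2}}\cdot\frac{bM}{\sqrt{T_e}} .
\]
Moreover, let $\delta\to0$ so slowly that $\delta T_e\to\infty$ and $T_e(\epsilon^2/\delta^2)/T_e\to1$. Then $|\hat\tau_2-\tau|\le(1+o_p(1))r^\star$ over $\mathcal P$.
\end{theorem}

The second hypothesis says that rescaling the imbalance has no first-order effect. It holds for every instrument if $T\epsilon^2\to0$.

The limit does not depend on $\alpha$ because the obstacle is one of identification. The proof constructs two descriptions of the same data, whose effects are nearly $2r^\star$ apart. Both involve two paths distributed like the instrument. In one description the first path is a baseline outcome and the second is the confounder's own innovation. In the other, the paths exchange roles.

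\begin{corollary}\label{cor}\textsc{(The unit root boundary)}\\
Suppose that $T\lesssim n$ and $\epsilon^2=\log n/n$, as in AK, and put $m:=\min\{T,n/\log n\}$. For an instrument of order $d$, uniformly consistent estimation is possible if and only if $d\le1$, and
\[
R_\alpha\asymp\begin{cases}
m^{-1/2},&0\le d<1/2,\\
m^{d-1},&1/2<d<1,\\
1/\log T,&d=1,\\
1,&d>1.
\end{cases}
\]
For a random walk, $R_\alpha$ is asymptotic to \eqref{eq:rw}, and $\hat\tau_2$ with $\delta=1/\log T$ attains it.
\end{corollary}

An interval based on $r^\star$ would require $b$ and $M$. Our last theorem replaces them with a bound on the correlation. Choose $\rho_1\in(\bar\rho,1)$, put $G:=G(0,1)=G_1+\Sigma$, and define
\[
\mathcal C:=\bigl\{\tau_0:\ |z^\top G^{-1}(y-\tau_0w)|\le\rho_1\|z\|_G\,\|y-\tau_0w\|_G\bigr\}.
\]
This combines test inversion as in \citet{ar} with a correlation bound of the kind used in sensitivity analysis \citep{ch}.

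\begin{theorem}\label{th:inf}\textsc{(Inference)}\\
Suppose that $T_e\to\infty$. Under Assumptions \ref{as:out} and \ref{as:shock}, $\PP(\tau\in\mathcal C)\to1$ uniformly. If Assumption \ref{as:res} also holds, then $\sup_{\tau_0\in\mathcal C}|\tau_0-\tau|=O_p(T_e^{-1/2})$.
\end{theorem}

Coverage requires neither a relevant instrument nor the existence of balancing weights. When both are present, the set has the smallest order that Theorem \ref{th:rate} permits.

Theorems \ref{th:const} and \ref{th:inf} need only rough knowledge of the instrument's dynamics. Their proofs are unchanged if $\Sigma$ in \eqref{eq:G} is replaced by a nonrandom matrix that has bounded trace and dominates a fixed positive multiple of $\Sigma$.

\section{Extensions}\label{sec:ext}

We now ask which feature of the model makes a unit root critical. We first strengthen the assumption on exposures and then remove the confounding.

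\subsection{Partly Randomized Exposures}

AK motivate balance by letting exposures contain an unobserved random component (their Proposition 1). Such a model has more structure than Assumption \ref{as:res}, and it might seem to allow a better estimator. Let $\Pi$ be the matrix that demeans across units. Replace Assumption \ref{as:res} and the fixed unit vector $D$ by $\eta=1$ and
\begin{equation}\label{eq:rand}
D=D_0+\varepsilon,\qquad\varepsilon\sim\mathcal N\Bigl(0,\frac{\Pi}{n(1+b^2)}\Bigr),\qquad\Bigl|\|D_0\|^2-\frac{b^2}{1+b^2}\Bigr|\le n^{-1/4}.
\end{equation}
Here $D_0$ is nonrandom and unknown, and $\varepsilon$ is independent of the aggregate shocks. Thus a share $1/(1+b^2)$ of the variance of exposures is experimental.

\begin{prop}\label{pr:rand}
In model \eqref{eq:rand}, however fast $n$ grows, the minimax error is bounded away from zero if $\sum_k\sigma_k$ is bounded. If $\sum_k\sigma_k\to\infty$, it is at least
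\[
(1-o(1))\,\frac{\bar\rho}{2\sqrt{1-\bar\rho^2}}\cdot\frac{bM}{\sum_k\sigma_k}.
\]
For a random walk with $T\lesssim n$, it is asymptotic to \eqref{eq:rw}.
\end{prop}

\subsection{No Confounding}\label{sec:clean}

Now restrict $\mathcal P$ to $\rho=0$, so that $h$ is independent of $z$. Define
\[
J:=\min\Bigl\{\sum_k\frac{\sigma_k}{\sqrt{g_k+\epsilon^2}}:\ g_k\ge0,\ \sum_kg_k\le1\Bigr\}.
\]
At $\epsilon=0$ this equals $(\sum_k\sigma_k^{2/3})^{3/2}$.

\begin{prop}\label{pr:clean}
When $\rho=0$, the minimax error has order $1/J$. In the regime of Corollary \ref{cor}, uniformly consistent estimation is then possible if and only if $d\le3/2$. For a random walk, $\sqrt m\lesssim J\lesssim\sqrt T$.
\end{prop}

The estimator in the proof uses $\Sigma$. With enough units and no confounding, a random walk therefore permits the usual error $T^{-1/2}$. So does confounded white noise, by Theorem \ref{th:rate}. The logarithmic rate comes from the combination of persistence and confounding, and any fixed $\bar\rho>0$ produces it.

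\section{Conclusion}\label{sec:concl}

Reweighting units can remove aggregate confounding well beyond the weakly dependent case. It succeeds exactly when the effective number of periods \eqref{eq:te} diverges, and a ridge-residualized instrument then attains the optimal rate. A random walk meets this condition with only a logarithmic margin. At higher orders of integration, researchers need further restrictions, for example on the time paths of baseline outcomes, because more units cannot resolve the problem.

\appendix
\section{Proofs}\label{ap}

Part I proves the upper bounds and Theorem \ref{th:inf}. Part II proves the lower bounds. Part III proves the corollary and the two propositions.

\subsection{Part I}

\subsubsection{Technical Lemmas}

\begin{lemma}\label{l:shock}
Let the shocks satisfy Assumption \ref{as:shock}, and put $\nu_1:=\rho\nu_z+\sqrt{1-\rho^2}\nu_h$. Let $F,F_h$ be nonrandom matrices and $\mathcal V$ a nonrandom subspace of dimension at most two. Let $P$ be the orthogonal projector onto the span of $\mathcal V$ and $F_h\nu_1$. Then, uniformly in these objects,
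\[
\|F\nu_z\|=\|F\|_{HS}+O_p(\|F\|_{op}),\qquad\|PF\nu_z\|\le|\rho|\,\|F\|_{HS}+O_p(\|F\|_{op}).
\]
\end{lemma}

\begin{proof}
Put $\nu_2:=\sqrt{1-\rho^2}\nu_z-\rho\nu_h$, so that $\nu_z=\rho\nu_1+\sqrt{1-\rho^2}\nu_2$ and $\E[\nu_1\nu_2^\top]=0$. Each of $\nu_z,\nu_1,\nu_2$ is the image of $\nu:=(\nu_z,\nu_h)$ under a matrix with orthonormal rows. Expanding the square gives $\mathrm{Var}(\nu^\top B\nu)\le C\|B\|_{HS}^2$ for every $B$. Hence, for $l\in\{z,1,2\}$ and $F\neq0$,
\begin{equation}\label{eq:conc}
\E\bigl(\|F\nu_l\|-\|F\|_{HS}\bigr)^2\le\frac{\mathrm{Var}(\|F\nu_l\|^2)}{\|F\|_{HS}^2}\le C\|F\|_{op}^2 .
\end{equation}
This proves the first claim. Since $\|PF\nu_z\|\le|\rho|\|F\nu_1\|+\|PF\nu_2\|$, it remains to show that $\|PF\nu_2\|=O_p(\|F\|_{op})$.

A nonrandom projector $P_0$ of rank at most $j$ satisfies $\E\|P_0F\nu_2\|^2\le j\|F\|_{op}^2$. We may therefore project $\mathcal V$ out of $F_h$, and bound only $|f^\top F\nu_2|/\|f\|$ on the event that $f:=F_h\nu_1\ne0$. Fix $j$. Let $P_0$ project onto the leading $j$ left singular vectors of $F_h$, and let $F_2:=(I-P_0)F_h$. Then
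\[
\frac{|f^\top F\nu_2|}{\|f\|}\le\|P_0F\nu_2\|+\frac{|\nu_1^\top F_2^\top F\nu_2|}{\|f\|}.
\]
The first term is $O_p(\|F\|_{op})$. The variable $\nu_1^\top F_2^\top F\nu_2$ has mean zero and variance at most $C\|F_2\|_{HS}^2\|F\|_{op}^2$.

If $F_2\ne0$, let $F_3$ be $F_h$ with all singular values capped at the $j$th. Then $\|f\|\ge\|F_3\nu_1\|$ and $\|F_3\|_{HS}\ge\max\{\|F_2\|_{HS},\sqrt j\|F_3\|_{op}\}$. By \eqref{eq:conc}, $\|f\|\ge\|F_2\|_{HS}/2$ with probability at least $1-4C/j$. Since $j$ is arbitrary, the claim follows.
\end{proof}

The next lemma is the source of the constant in Theorem \ref{th:const}.

\begin{lemma}\label{l:geo}
Let $N:=(I+pp^\top)^{-1}$, and let $P$ be an orthogonal projector with $Pp=p$. Suppose that $x\ne0$ and $\mu:=\|Px\|/\|x\|<1$. Then:
\begin{enumerate}
\item[(i)] $x^\top Nx\ge(1-\mu^2)\|x\|^2$.
\item[(ii)] If $Pu=u$, then $|x^\top Nu|\le\mu\,(x^\top Nx)^{1/2}(u^\top Nu)^{1/2}$.
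\item[(iii)] If $Pe=e$ and $\|e\|^2+\gamma^2\le b^2$, then
\[
\frac{|x^\top N(e+\gamma p)|}{x^\top Nx}\le\frac{\mu}{2\sqrt{1-\mu^2}}\cdot\frac b{\|x\|}+\frac{|x^\top e|}{\|x\|^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $N$ commutes with $P$ and is the identity on its kernel. Put $f:=Px$. The claims are immediate if $f=0$. Otherwise let $\psi:=f^\top Nf/\|f\|^2\in(0,1]$. Then
\begin{equation}\label{eq:den}
\frac{x^\top Nx}{\|x\|^2}=1-\mu^2+\mu^2\psi=\psi+(1-\mu^2)(1-\psi).
\end{equation}
This is at least each of $1-\mu^2$, $\psi$ and $2\sqrt{(1-\mu^2)\psi(1-\psi)}$. The first bound is (i). The second gives $f^\top Nf\le\mu^2x^\top Nx$, and (ii) follows from $x^\top Nu=f^\top Nu$ and the Cauchy--Schwarz inequality.

For (iii), write
\[
x^\top N(e+\gamma p)=\psi\,x^\top e+(Nf-\psi f)^\top e+\gamma\,p^\top Nf .
\]
Because $N(I+pp^\top)N=N$, we have $\|Nf-\psi f\|^2+(p^\top Nf)^2=\psi(1-\psi)\|f\|^2$. The numerator in (iii) is thus at most $\psi|x^\top e|+b\mu\|x\|\sqrt{\psi(1-\psi)}$. Apply the second bound on \eqref{eq:den} to the first term and the third bound to the second.
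\end{proof}

\begin{lemma}\label{l:te}
Let $\lambda>0$ and $S_j:=\sum_{k\le j}\sigma_k$. For $L\ge1$ we have $T_e(\lambda)/L\le T_e(L\lambda)\le T_e(\lambda)$. Also $1/(1+\lambda)\le T_e(\lambda)\le1/\lambda$, and for $1\le j<T$,
\begin{equation}\label{eq:teb}
\frac{S_j^2}{1+j\lambda}\le T_e(\lambda)\le S_j^2+\frac1\lambda\sum_{k>j}\sigma_k^2 .
\end{equation}
If $B\succeq0$ and $\tr B\le K$, then $\tr[(B+\lambda I)^{-1}\Sigma]\ge T_e(\lambda/K)/K$.
\end{lemma}

\begin{proof}
The first two claims follow by comparing denominators in \eqref{eq:te}. The lower bound in \eqref{eq:teb} is the Cauchy--Schwarz inequality. For the upper bound take $g_k=\sigma_k/S_j$ for $k\le j$ and zero otherwise. For the last claim, use $\phi_k^\top(B+\lambda I)^{-1}\phi_k\ge(\phi_k^\top B\phi_k+\lambda)^{-1}$ and take $g_k=\phi_k^\top B\phi_k/K$.
\end{proof}

The matrix \eqref{eq:G} depends on $h$, which is correlated with $z$. This dependence has rank one. Fix nonrandom $|\tau_0|\le C$ and $\delta\in(0,1]$. Since $D^\top Q=0$,
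\[
X:=\bigl[(Y-\tau_0W)Q,\ \sqrt\delta\,WQ\bigr]=A+h\vartheta^\top,\qquad
A:=\bigl[(A_y+(\tau-\tau_0)A_w)Q,\ \sqrt\delta A_wQ\bigr],
\]
for a nonrandom $\vartheta\in\mathbb R^{2n}$. Let $\bar\vartheta:=\vartheta/\|\vartheta\|$, or zero if $\vartheta=0$. Put $p:=X\bar\vartheta$ and $A_\perp:=A(I-\bar\vartheta\bar\vartheta^\top)$. Then $X=A_\perp+p\bar\vartheta^\top$ and
\[
G:=G(\tau_0,\delta)=G_0+pp^\top,\qquad G_0:=A_\perp A_\perp^\top+\delta\Sigma+(\epsilon^2/\delta)I .
\]
The matrix $G_0$ is nonrandom. Writing $\tilde x:=G_0^{-1/2}x$, we have $x^\top G^{-1}x'=\tilde x^\top(I+\tilde p\tilde p^\top)^{-1}\tilde x'$.

Given a nonrandom vector $e$, let $P$ project onto the span of $G_0^{-1/2}A\bar\vartheta$, $\tilde e$ and $\tilde h$. Then $P\tilde p=\tilde p$. Put $\mu:=\|P\tilde z\|/\|\tilde z\|$ and $I_0:=\tr(G_0^{-1}\Sigma)$.

\begin{lemma}\label{l:dec}
Suppose that Assumptions \ref{as:out} and \ref{as:shock} hold and $\delta T_e(\epsilon^2/\delta)\to\infty$. Let $K\asymp1$ satisfy $K\ge\|A\|_{HS}^2+\delta$. Then $I_0\ge T_e(\epsilon^2/(\delta K))/K$, and
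\[
\|\tilde z\|^2=(1+o_p(1))I_0,\qquad\mu\le\bar\rho+o_p(1),\qquad\tilde z^\top\tilde e=o_p\bigl(\|\tilde e\|\sqrt{I_0}\bigr).
\]
In particular, $\|z\|_G^2\ge(1-\bar\rho^2-o_p(1))I_0$.
\end{lemma}

\begin{proof}
Lemma \ref{l:te} gives the bound on $I_0$, and hence $\delta I_0\to\infty$. The matrix $F:=G_0^{-1/2}\Lambda$ has $\|F\|_{HS}^2=I_0$. Since $G_0\succeq\delta\Sigma$, it has $\|F\|_{op}^2\le1/\delta=o(I_0)$. Lemma \ref{l:shock} gives the first two displayed claims. The third follows from $\E(\tilde z^\top\tilde e)^2\le\|\tilde e\|^2/\delta$, and the last claim from Lemma \ref{l:geo}(i).
\end{proof}

\subsubsection{Upper Bounds and Inference}

If $G\succeq XX^\top+\lambda I$, then for any vectors $\beta$ and $x$,
\begin{equation}\label{eq:ridge}
\|X\beta+x\|_G^2\le\|\beta\|^2+\|x\|^2/\lambda .
\end{equation}
Indeed, $(f^\top X\beta+f^\top x)^2\le(f^\top Gf)(\|\beta\|^2+\|x\|^2/\lambda)$ for all $f$, and we take $f=G^{-1}(X\beta+x)$.

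Put $U:=A_y+h\theta_y^\top$ and $V:=A_w+h\theta_w^\top$. Under Assumption \ref{as:res}, the vector $\beta:=D-\omega$ satisfies $Q\beta=\beta$ and $\|\beta\|\le b$. Therefore
\begin{equation}\label{eq:uv}
u:=y-\tau w=(Y-\tau W)Q\beta+U\omega,\qquad v:=w-\eta z=WQ\beta+V\omega,
\end{equation}
where $\E\|U\omega\|^2\le\epsilon^2$ and $\E\|V\omega\|^2\le\epsilon^2$. By \eqref{eq:ridge},
\begin{equation}\label{eq:small}
\|u\|_{G_1}^2\le(1+\tau^2)b^2+\frac{\|U\omega\|^2}{\epsilon^2}=O_p(1),\qquad\|v\|_{G_1}^2\le b^2+\frac{\|V\omega\|^2}{\epsilon^2}=O_p(1).
\end{equation}
The same bounds hold for $G(0,1)\succeq G_1$.

\begin{proof}[Proof of the upper bound in Theorem \ref{th:rate}]
Suppose that $T_e\to\infty$. Lemmas \ref{l:te} and \ref{l:dec}, with $\tau_0=0$ and $\delta=1$, give $\|z\|_{G_1}\ge\|z\|_{G(0,1)}\gtrsim\sqrt{T_e}$ with probability tending to one. By the Cauchy--Schwarz inequality and \eqref{eq:small}, with probability tending to one,
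\[
|\hat\tau_1-\tau|=\frac{|z^\top G_1^{-1}u|}{|z^\top G_1^{-1}(\eta z+v)|}\le\frac{\|u\|_{G_1}}{\|z\|_{G_1}-\|v\|_{G_1}}=O_p(T_e^{-1/2}).
\]
Along a subsequence on which $T_e$ is bounded, the estimator zero gives $R_\alpha\le C$. Hence $R_\alpha\sqrt{T_e}$ cannot diverge along any subsequence.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:const}]
A sequence $\delta$ with the stated properties exists by a diagonal argument. Use the decomposition before Lemma \ref{l:dec} with $\tau_0=\tau$, and take $K=M^2+\delta(C^2+1)$. Eventually $K\ge\delta$, so
\[
I_0\ge T_e(\epsilon^2/\delta^2)/K=(1-o(1))\,T_e/M^2 .
\]
Let $\beta':=(\beta,0)\in\mathbb R^{2n}$, $e:=A_\perp\beta'$ and $\gamma:=\bar\vartheta^\top\beta'$. These are nonrandom, and $X\beta'=e+\gamma p$. Applying \eqref{eq:ridge} to $e=A_\perp(\beta'-\gamma\bar\vartheta)$ gives $\|\tilde e\|^2+\gamma^2\le b^2$. Lemmas \ref{l:geo}(iii) and \ref{l:dec} now yield
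\begin{equation}\label{eq:lead}
\frac{|z^\top G^{-1}X\beta'|}{\|z\|_G^2}\le\Bigl(\frac{\bar\rho\,b}{2\sqrt{1-\bar\rho^2}}+o_p(1)\Bigr)I_0^{-1/2}\le(1+o_p(1))\,r^\star .
\end{equation}
By \eqref{eq:ridge} and \eqref{eq:uv},
\[
\|X\beta'\|_G\le b,\qquad\|u-X\beta'\|_G=O_p(\sqrt\delta),\qquad\|v\|_G=O_p(\delta^{-1/2})=o_p(\|z\|_G).
\]

It remains to replace $G$ by $\hat G:=G(\hat\tau_1,\delta)$. This multiplies $X$ on the right by $\left(\begin{smallmatrix}I&0\\ \chi I&I\end{smallmatrix}\right)$, where $\chi:=(\tau-\hat\tau_1)/\sqrt\delta=o_p(1)$. When $|\chi|<1$ we get $(1-|\chi|)^2G\preceq\hat G\preceq(1+|\chi|)^2G$. Thus $|x^\top(\hat G^{-1}-G^{-1})x'|\le o_p(1)\|x\|_G\|x'\|_G$ simultaneously for all $x,x'$. It follows that
\[
\hat\tau_2-\tau=\frac{z^\top G^{-1}X\beta'+o_p(\|z\|_G)}{\eta\|z\|_G^2\,(1+o_p(1))}.
\]
The result follows from \eqref{eq:lead}, $|\eta|\ge1$ and $1/\|z\|_G=O_p(T_e^{-1/2})$.
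\end{proof}

\begin{proof}[Proof of Theorem \ref{th:inf}]
Use the decomposition with $\tau_0=0$, $\delta=1$ and $e=A_yD$. Since $u=e+(\theta_y^\top D)h$, we have $P\tilde u=\tilde u$. By Lemma \ref{l:dec}, $\mu\le\rho_1$ with probability tending to one. On that event Lemma \ref{l:geo}(ii) gives $\tau\in\mathcal C$.

For any $\tau_0\in\mathcal C$, substitute $y-\tau_0w=u-(\tau_0-\tau)(\eta z+v)$ in the definition of $\mathcal C$. The triangle and Cauchy--Schwarz inequalities give
\[
|\tau_0-\tau|\,\bigl\{(1-\rho_1)|\eta|\,\|z\|_G-2\|v\|_G\bigr\}\le2\|u\|_G .
\]
Now apply \eqref{eq:small} and Lemma \ref{l:dec}.
\end{proof}

\subsection{Part II}

\subsubsection{Two Descriptions of the Same Data}

We use Le Cam's method with two mixtures that coincide exactly. Put $c:=\sqrt{1-\bar\rho^2}$, and let $z,a_1,a_{-1}$ be independent $\mathcal N(0,\Sigma)$ vectors. Given $\kappa>0$, a cross-section $\xi$ and a matrix $A_0$, generate
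\begin{equation}\label{eq:data}
W=zD^\top,\qquad Y=\frac\kappa2(a_1-a_{-1})D^\top+\sqrt\kappa\,(\bar\rho z+ca_1+ca_{-1})\xi^\top+A_0 .
\end{equation}
Let $r:=\kappa\bar\rho/(2c)$. For either sign $s\in\{1,-1\}$, set $\eta=1$, $A_w=0$, $\theta_w=0$ and
\begin{equation}\label{eq:worlds}
\begin{aligned}
\tau&=sr,&\theta_y&=-\frac{s\kappa}{2c}D+\sqrt\kappa\,\xi,\\
h&=\bar\rho z+ca_{-s},\qquad&A_y&=a_s\Bigl(\frac{s\kappa}2D+c\sqrt\kappa\,\xi\Bigr)^\top+A_0 .
\end{aligned}
\end{equation}
Substitution shows that $Y=\tau W+A_y+h\theta_y^\top$ for both signs.\footnote{The identity also holds for paths that have not been demeaned, so access to the raw data does not affect the lower bounds.} Conditionally on $a_s$, the pair $(z,h)$ satisfies Assumption \ref{as:shock} with Gaussian shocks, $\Lambda_h=\Lambda$ and $\rho=\bar\rho$.

The law of the data is therefore a mixture of models with effect $r$, and also a mixture of models with effect $-r$. Suppose each mixture places mass at most $p_0$ outside $\mathcal P$. For any estimator,
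\[
1\le\PP(|\hat\tau-r|\ge r)+\PP(|\hat\tau+r|\ge r)\le2\sup_{\mathcal P}\PP(|\hat\tau-\tau|\ge r)+2p_0 .
\]
Consequently,
\begin{equation}\label{eq:lecam}
p_0<1/2-\alpha\quad\Longrightarrow\quad R_\alpha\ge\kappa\bar\rho/(2c).
\end{equation}

\subsubsection{Lower Bounds in Theorems \ref{th:rate} and \ref{th:const}}

\begin{proof}
We first choose $A_0$. Fix $\delta_0\in(0,1/4]$, put $\lambda:=\epsilon^2/b^2$, and let $\xi$ be a unit vector orthogonal to $D$. Let $g$ attain $T_e(\lambda/M^2)$. By rearrangement we may take it nonincreasing. Put
\[
x_k:=M^2\bigl\{(1-2\delta_0)g_k+\delta_0\sigma_k^2\bigr\}.
\]
The demeaned cross-sections orthogonal to $D$ and $\xi$ form a space of dimension $n-3$. Choose $A_0$ with rows in this space and
\[
A_0A_0^\top=\sum_{k\le\min\{n-3,\,T-1\}}x_k\phi_k\phi_k^\top,\qquad B:=A_0A_0^\top+\lambda I .
\]
Then $\|A_0\|_{HS}^2\le(1-\delta_0)M^2$. For $k>n-3$ we eventually have $x_k\le M^2/(n-2)\le\delta_0\lambda$, because $n\epsilon^2\to\infty$. So for every $k$, the eigenvalue of $B$ at $\phi_k$ is at least $(1-2\delta_0)(M^2g_k+\lambda)+\delta_0M^2\sigma_k^2$. Hence
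\begin{equation}\label{eq:B}
\E\|a_s\|_B^2\le\frac{T_e(\lambda/M^2)}{(1-2\delta_0)M^2},\qquad\|B^{-1/2}\Lambda\|_{op}^2\le\frac1{\delta_0M^2}.
\end{equation}

Next we construct the balancing weights. The vector $\beta_s:=\kappa A_0^\top B^{-1}a_s$ is orthogonal to $D$ and $\xi$, and $\kappa a_s-A_0\beta_s=\kappa\lambda B^{-1}a_s$. Thus
\begin{equation}\label{eq:id}
\|\beta_s\|^2+\|\kappa a_s-A_0\beta_s\|^2/\lambda=\kappa^2\|a_s\|_B^2 .
\end{equation}
Take
\[
\omega:=D+\frac{s\sqrt\kappa}{2c}\,\xi-s\beta_s,
\]
which is nonrandom given $a_s$. By \eqref{eq:worlds}, $\omega^\top D=1$, $\theta_y^\top\omega=0$ and $A_y\omega=s(\kappa a_s-A_0\beta_s)$. For small $\kappa$ we have $|\tau|\le C$ and $\|\theta_y\|\le C$. By \eqref{eq:id}, the conditional model then belongs to $\mathcal P$ whenever
\begin{equation}\label{eq:adm}
\kappa^2\|a_s\|_B^2+\frac{\kappa}{4c^2}\le b^2\qquad\text{and}\qquad\Bigl(\frac{\kappa^2}4+\kappa\Bigr)\|a_s\|^2\le\delta_0M^2 .
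\end{equation}

For Theorem \ref{th:rate}, take $\delta_0=1/4$ and $\kappa=c_0/\sqrt{T_e}$. By Lemma \ref{l:te}, eventually $T_e\ge1/2$, and $T_e(\lambda/M^2)\asymp T_e$. Markov's inequality, \eqref{eq:B} and $\E\|a_s\|^2=1$ show that \eqref{eq:adm} fails with probability less than $1/2-\alpha$ if the constant $c_0$ is small. Then \eqref{eq:lecam} gives $R_\alpha\gtrsim T_e^{-1/2}$.

For Theorem \ref{th:const}, take $\kappa=(1-2\delta_0)bM/\sqrt{T_e}$, which tends to zero. By \eqref{eq:conc}, \eqref{eq:B} and the hypothesis of the theorem, $\kappa^2\|a_s\|_B^2\le(1-2\delta_0)b^2+o_p(1)$. So \eqref{eq:adm} holds with probability tending to one, and eventually $R_\alpha\ge(1-2\delta_0)r^\star$. Finally let $\delta_0\downarrow0$.
\end{proof}

When $T_e$ is bounded, $\kappa$ is bounded away from zero, and so is $\|\theta_y\|^2\ge\kappa$. The bounded weights $\omega':=\xi-2sc\kappa^{-1/2}D$ satisfy $A_y\omega'=0$ and $\theta_y^\top\omega'=2\sqrt\kappa$. This verifies the remark after Theorem \ref{th:rate}.

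\subsection{Part III}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $T/\log T\lesssim m\le T$. Let $j:=\min\{T-1,\lfloor m\rfloor\}$.

If $d<1/2$, then $S_{T-1}^2\asymp T$. Using \eqref{eq:teb} at index $T-1$ together with $T_e\le\epsilon^{-2}$ gives $T_e\asymp m$. If $d=1/2$, then $\sigma_1^2\asymp1/\log T$, and \eqref{eq:teb} gives $T_e\gtrsim m/\log T\to\infty$. If $d>1/2$, then $\sigma_1\asymp1$. The tail term in \eqref{eq:teb} is then either zero or $O(m^{2-2d})$, so $T_e\asymp(\sum_{k\le j}k^{-d})^2$. Theorem \ref{th:rate} gives the rates and the boundary.

The increments of a random walk are white noise, so $\Sigma$ is proportional to the pseudoinverse of $\Delta^\top\Delta$. The nonzero eigenvalues of $\Delta^\top\Delta$ are $4\sin^2(k\pi/2T)$, and their reciprocals sum to $(T^2-1)/6$. This gives \eqref{eq:sv}. Since $1/\sin x=1/x+O(1)$ on $(0,\pi/2]$,
\[
S_i=\frac{\sqrt6}\pi\log i+O(1)\qquad\text{uniformly in }1\le i<T .
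\]
Apply the lower bound in \eqref{eq:teb} at index $\lfloor T/\log^4T\rfloor$ and the upper bound at index $T-1$. Whenever $0<\lambda\lesssim\log^3T/T$, this yields
\[
T_e(\lambda)=(1+o(1))\,\frac6{\pi^2}\log^2T .
\]
Since $\epsilon^2\lesssim\log T/T$, the conditions of Theorem \ref{th:const} hold with $\delta=1/\log T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:rand}]
Fix $\delta_0\in(0,1)$, and put $S:=\sum_k\sigma_k$ and $B:=(1-\delta_0)M^2\Sigma^{1/2}/S$. Let $D$, $\xi$ and the rows of a $T\times n$ matrix $\Gamma$ be independent $\mathcal N(0,\Pi/n)$ vectors, independent of $(z,a_1,a_{-1})$. Put $A_0:=B^{1/2}\Gamma$ and generate the data by \eqref{eq:data}. Both descriptions \eqref{eq:worlds} remain valid, since they are algebraic identities.

Fix $s$ and condition on $a_s$. Knowing $(\theta_y,A_y)$ is equivalent to observing
\[
\theta_y=-\frac{s\kappa}{2c}D+\sqrt\kappa\,\xi\qquad\text{and}\qquad A_y-ca_s\theta_y^\top=s\kappa a_sD^\top+A_0 .
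\]
These are two signals about $D$ with independent Gaussian noise. The conditional law of $D$ given $(a_s,\theta_y,A_y)$ is therefore Gaussian with covariance
\[
\frac{\Pi}{n(1+\iota)},\qquad\iota:=\frac\kappa{4c^2}+\kappa^2a_s^\top B^{+}a_s,
\]
where $B^+$ is the pseudoinverse.

On the event $\iota\le b^2$, which depends only on $a_s$, this covariance dominates the one in \eqref{eq:rand}. After enlarging the probability space we can write $D=D_0+\varepsilon$, with $\varepsilon$ distributed as in \eqref{eq:rand} and independent of $(D_0,a_s,\theta_y,A_y)$. All these variables are independent of $(z,a_{-s})$. Conditionally on $(D_0,a_s,\theta_y,A_y)$, the data then follow model \eqref{eq:rand} with effect $sr$, provided the norm bounds hold.

We check those bounds. Given $a_s$, the vector $D_0$ is centered Gaussian with covariance $b^2\Pi/(n(1+b^2))$. It satisfies \eqref{eq:rand} with probability tending to one. Also $\|A_0\|_{HS}^2=(1-\delta_0)M^2+o_p(1)$, while $\|A_y-A_0\|_{HS}$ and $\|\theta_y\|$ are $O_p(\sqrt\kappa)$ for $\kappa\le1$. Finally, since $\sum_k\sigma_k^2=1$,
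\[
a_s^\top B^+a_s=\frac{S\,(S+O_p(1))}{(1-\delta_0)M^2}.
\]
If $S$ is bounded, all requirements hold with probability close to one when $\kappa$ is a small constant. If $S\to\infty$, they hold with probability tending to one for $\kappa=(1-\delta_0)bM/S$. The argument for \eqref{eq:lecam}, followed by $\delta_0\downarrow0$, gives both lower bounds.

For the upper bound, take $\omega:=\varepsilon/(\varepsilon^\top D)$. In probability, $\|D\|\to1$ and $\|\omega-D\|\to b$. Also $\|A_l\omega\|^2+(\theta_l^\top\omega)^2=O_p(1/n)$. Condition on $D$, divide $D$ and $W$ by $\|D\|$, and multiply $\omega$ by $\|D\|$. With probability tending to one, the resulting model lies in $\mathcal P$ with $\epsilon^2=\log n/n$ and any fixed constants larger than $b$ and $C$. Corollary \ref{cor} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:clean}]
\emph{Upper bound.} As in Theorem \ref{th:rate}, we may assume that $J\to\infty$. Condition on $h$. This fixes $G:=G(0,1)$, $u$ and $v$, and leaves the law of $\nu_z$ unchanged. Let $F:=G^{-1/2}\Lambda$, so that $\|F\|_{op}\le1$. Define the instrument
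\[
q:=G^{-1/2}\bigl((FF^\top)^{+}\bigr)^{1/2}G^{-1/2}z=G^{-1/2}O\nu_z,
\]
where $O$ is the partial isometry in the polar decomposition of $F$.

The variable $q^\top z=\nu_z^\top(F^\top F)^{1/2}\nu_z$ has conditional mean $\|F\|_*$ and variance at most $C\|F\|_*$. The variables $q^\top u$ and $q^\top v$ have conditional mean zero and variances at most $\|u\|_G^2$ and $\|v\|_G^2$. These are $O_p(1)$ by \eqref{eq:small}. Let $K:=\tr(G-\epsilon^2I)$, which is at least one and $O_p(1)$. By Jensen's inequality,
\[
\|F\|_*\ge\tr(G^{-1/2}\Sigma^{1/2})\ge\sum_k\frac{\sigma_k}{(\phi_k^\top G\phi_k)^{1/2}}\ge\frac J{\sqrt K}.
\]
Hence $q^\top y/q^\top w-\tau=O_p(1/J)$.

\emph{Lower bound.} Let $g$ be a nonincreasing minimizer for $J$. Construct $A_0$ and $B$ as in Part II with $x_k=M^2g_k/2$. The eigenvalue of $B$ at $\phi_k$ is then $\gtrsim g_k+\epsilon^2$. Let $a$ be a centered Gaussian series, independent of $z$, whose coordinates $\phi_k^\top a$ are independent with variances $c_0^2\sigma_k\sqrt{g_k+\epsilon^2}/J$. Set
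\[
W=zD^\top,\qquad A_y=aD^\top+A_0,\qquad\theta_y=0,\qquad\omega=D-A_0^\top B^{-1}a .
\]
Both $\E\|a\|_B^2$ and $\E\|a\|^2$ are $\lesssim c_0^2$. By the identity \eqref{eq:id}, the model given $a$ lies in $\mathcal P$, with $\rho=0$, except with probability $O(c_0^2)$.

The data are equivalent to $(z,\tau z+a)$. The Kullback--Leibler divergence between their laws at $\tau=r$ and $\tau=-r$ is $2r^2J^2/c_0^2$. Take $r=c_0^2/J$, which is at most $C$ for small $c_0$ because $J\ge(1+\epsilon^2)^{-1/2}$. By Pinsker's inequality, the total variation distance is at most $c_0$. For small $c_0$, the two-mixture argument gives a minimax error of at least $r$.

\emph{Evaluation of $J$.} H\"older's inequality and the choice $g_k\propto\sigma_k^{2/3}$ give, for every $j<T$,
\[
\frac{\bigl(\sum_{k\le j}\sigma_k^{2/3}\bigr)^{3/2}}{\sqrt{1+j\epsilon^2}}\le J\le\Bigl(\sum_{k}\sigma_k^{2/3}\Bigr)^{3/2}.
\]
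Take $j=\min\{T-1,\lfloor m\rfloor\}$. The left side diverges for $d\le3/2$, and the right side is bounded for $d>3/2$. For $d=1$ the two sides have orders $\sqrt m$ and $\sqrt T$.
\end{proof}

\end{document}
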